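# Counting the components and local minimizers of a tensor trust-region model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding a rank-one tensor term to the Gauss–Newton model makes the trust-region subproblem nonconvex. This paper asks into how many pieces the set of steps with a prescribed predicted reduction can then break. For $n\ge2$ unknowns and a nonsingular model matrix, we prove the following: (i) there are at most $2n$ pieces, and the subproblem has at most $3n$ local minimizers; (ii) with a general model matrix, $2n$ pieces occur for every odd $n$, and at least $2n-1$ for every even $n$; (iii) with a symmetric tensor and a symmetric positive definite matrix, at least $n-1$ pieces occur; (iv) if that matrix is a limited-memory BFGS matrix of memory $m$ whose last step defines the tensor, the largest number of pieces lies between $\min\{n,2m\}-1$ and $\min\{2n,4m+2\}$.

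**MSC:** 90C26; 65K05; 14P25

**Keywords:** Tensor model; Trust region; Local minimizers; L-BFGS formula; Real algebraic curves

## 1 Introduction

The setting of this paper is the system

$$S(x)=0,\quad x\in\mathbb R^n, \tag{1.1}$$

with a smooth map $S:\mathbb R^n\to\mathbb R^n$. At an iterate $x_k$, the usual trust-region (TR) method minimizes $\|S(x_k)+B_kd\|^2$ over a ball, where $B_k$ is the Jacobian or an approximation to it. Wang and Liu [12] add to the residual the tensor term $\frac32(s_{k-1}^Td)^2s_{k-1}$, built from the previous step. They first write this model with the exact Jacobian, and then substitute a limited-memory BFGS (L-BFGS) matrix. With the iteration index dropped, both versions are instances of

$$\min\ f(d)=\big\|S+Bd+(s^Td)^2a\big\|^2,\qquad \|d\|\le\Delta, \tag{1.2}$$

with $a=\frac32s$. A general vector $a$ gives the model of Schnabel and Frank [10] with one past iterate. In practice (1.2) is solved approximately, by a dogleg step in [12] and over a plane in [2].

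The steps that achieve a prescribed predicted reduction form a sublevel set

$$K_c=\{d:\|d\|\le\Delta,\ f(d)\le c\}. \tag{1.3}$$

Without the tensor term, $K_c$ is convex. With it, the residual is still nonlinear in only one scalar variable. How many connected components can $K_c$ have?

For a quadratic objective on a ball the answer is two, since Martínez [6] showed that there is at most one local nonglobal minimizer. Ai, Zhang and Yuan [1] bound the number of such minimizers by two for one general quadratic constraint, under joint definiteness. Coupling the quadratic subproblem with an arbitrary convex program allows any finite number of them [11]. For higher-order models, recent work identifies cases with an exact semidefinite formulation, such as strong regularization or a small radius [3, 13].

We know of no count specific to (1.2). Introducing the variable $u=(s^Td)^2$ describes (1.2) by three quadratic functions, and the general theory then gives estimates of order $n^2$. A generic quadratic program with two constraints in $n+1$ variables has algebraic degree $2n(n+1)$ [8]. The closest result is due to Degtyarev, Itenberg and Kharlamov [4]. They show that the maximal number of components of a regular intersection of three real quadrics in $\mathbb P^N$ lies between $\frac14N^2+O(N)$ and $\frac38N^2+O(N)$.

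For (1.2) with nonsingular $B$, we show that the maximum is exactly $2n$ for odd $n\ge 3$, and is $2n-1$ or $2n$ for even $n$. Thus a single rank-one term rules out any dimension-free analogue of Martínez's theorem. Limited memory restores one, with a bound linear in the memory.

Section 2 reduces (1.2) to a function of one variable. Section 3 proves the upper bounds. Section 4 constructs the examples and treats L-BFGS matrices. Section 5 summarizes the results and the remaining gaps.

## 2 Motivation and the reduced model

A continuous descent path cannot pass from one component of $K_c$ to another. The number of components therefore measures how far (1.2) is from being solvable by local search. We count them under the following assumption.

**Assumption i** $n\ge2$, $\Delta>0$, the vectors $a,s$ are nonzero, and $B$ is nonsingular.

Absorbing a factor into $a$, take $\|s\|=1$. A singular value decomposition of $B$ restricted to $s^\perp$ gives orthonormal bases $s,e_1,\dots,e_{n-1}$ and $u_0,\dots,u_{n-1}$ with $Be_i=\sigma_iu_i$ and $\sigma_i>0$. Write $d=ts+\sum z_ie_i$ and $q_i(t)=u_i^T(S+tBs+t^2a)$. Then (1.2) becomes

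$$\min\ q_0(t)^2+\sum_{i=1}^{n-1}\big(q_i(t)+\sigma_iz_i\big)^2,\qquad t^2+\|z\|^2\le\Delta^2. \tag{2.1}$$

Conversely, take any numbers $\sigma_i>0$ and any polynomials $q_i$ of degree at most two, at least one of degree two. Then (2.1) is an instance of (1.2), and $B$ is nonsingular exactly when $q_0'(0)\ne0$. An orthogonal transformation of the residual, followed by a rescaling of $s$, makes $a=\frac32s$. So this choice of $a$ is no restriction when $B$ is a general matrix.

Let $v(t)$ be the minimum in (2.1) over $z$ for fixed $t$, with $v(t)=+\infty$ for $|t|>\Delta$. Put

$$L(t,\lambda)=q_0(t)^2+\sum_{i=1}^{n-1}\frac{\lambda q_i(t)^2}{\lambda+\sigma_i^2}+\lambda(t^2-\Delta^2). \tag{2.2}$$

**Lemma 2.1** *For every problem (2.1) with all $\sigma_i>0$, the following hold.*

(a) *The function $v$ is continuous on $[-\Delta,\Delta]$. Its local minimizers correspond bijectively to those of (2.1), and the components of $\{v\le c\}$ to those of $K_c$.*

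(b) *For all real $t$, $v(t)=\sup_{\lambda\ge0}L(t,\lambda)$. For $|t|<\Delta$ the supremum is attained at a unique $\lambda(t)$, and $v'(t)=L_t(t,\lambda(t))$.*

(c) *Some sublevel set has at least $k$ components if and only if there are a number $c$ and points $t_1<\tau_1<t_2<\dots<\tau_{k-1}<t_k$ in $(-\Delta,\Delta)$ with*

$$v(t_j)<c\quad(1\le j\le k),\qquad v(\tau_j)>c\quad(1\le j<k). \tag{2.3}$$

*This property survives small perturbations of the data.*

*Proof* For fixed $t$, a strictly convex function is minimized over a ball, and both vary continuously with $t$. The minimizer $z(t)$ is therefore unique and continuous. This gives the continuity of $v$ and the correspondence of local minimizers. The projection of the compact set $K_c$ onto $\{v\le c\}$ has convex fibers, so it induces a bijection of components.

The function $L$ is the minimum over $z$ of the Lagrangian. For $|t|<\Delta$, the formula in (b) is convex duality under Slater's condition. For $|t|\ge\Delta$ it follows by letting $\lambda\to\infty$. If $|t|<\Delta$, then $L(t,\cdot)$ tends to $-\infty$ and is strictly concave or affine. Its maximizer is thus unique and locally bounded in $t$, and Danskin's theorem gives $v'$.

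For (c), choose points in $k$ different components of $\{v\le c\}$, and points outside this set between them. Increase $c$ slightly, and move $t_1,t_k$ inward if necessary. The converse and the stability are immediate. □

The duality formula in (b) remains valid when $q_0^2$ is replaced by any polynomial.

## 3 Upper bounds

We use three classical facts about curves.

* A nonsingular curve of bidegree $(d_1,d_2)$ in $\mathbb P^1\times\mathbb P^1$, with $d_1,d_2\ge1$, is connected and has genus $(d_1-1)(d_2-1)$.
* (Riemann–Hurwitz) A map of degree $d$ from such a curve of genus $g$ to $\mathbb P^1$ has $2g-2+2d$ ramification points, counted with multiplicity.
* (Harnack–Klein, see [9]) If the curve is real, its real part consists of at most $g+1$ circles. In the case of equality, their complement has two components, exchanged by conjugation.

Let $\xi_1<\dots<\xi_\nu$ be the distinct numbers among the $\sigma_i^2$, so that $1\le\nu\le n-1$. By scaling $d$ we take $\Delta=1$ in this section.

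**Lemma 3.1** *Suppose that (2.3) holds. Then there are real quartics $A,R_1,\dots,R_\nu$ such that*

$$G(t,\lambda)=A(t)+\lambda(t^2-1)-\sum_{i=1}^{\nu}\frac{R_i(t)}{\lambda+\xi_i} \tag{3.1}$$

*has the following properties.*

(a) *$\sup_{\lambda\ge0}G(t_j,\lambda)<0$ and $\sup_{\lambda\ge0}G(\tau_j,\lambda)>0$ for all $j$.*

(b) *Each $R_i$ has degree four and is positive on $\mathbb R$. The coefficient $\ell(\lambda)$ of $t^4$ in $G$ is positive for $\lambda\ge0$.*

(c) *The equation $G\cdot\prod_i(\lambda+\xi_i)=0$ defines a nonsingular complex curve $X\subset\mathbb P^1\times\mathbb P^1$ of bidegree $(4,\nu+1)$.*

*Proof* The function $L-c$ has the form (3.1) with polynomials of degree at most four, $R_i\ge0$ and $\ell(0)\ge0$. It satisfies (a), which is stable under small changes of $A$ and the $R_i$. Since $\ell$ is nondecreasing on $[0,\infty)$, such a change gives (b). We may also make the complex roots of each $R_i$ simple.

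A point of $X$ is nonsingular if it is a simple zero of the equation along some line $t=\mathrm{const}$ or $\lambda=\mathrm{const}$. On $\lambda=-\xi_i$ the zeros are the four simple roots of $R_i$. On $t=\infty$ there is one zero in each interval $(-\xi_{i+1},-\xi_i)$, one in $(-\xi_1,0)$, and one at $\lambda=\infty$. These are $\nu+1$ zeros, so all are simple. The remaining points on $\lambda=\infty$ are the simple zeros $t=\pm1$.

Away from these lines, $G$ is a regular function with finitely many critical values. A small change of the constant term of $A$ makes zero a regular value. □

Harnack's bound alone would give $2\nu+3$ in the next theorem. We remove the extra component by Fiedler's method of transporting complex orientations along a pencil [5].

**Theorem 3.2** *Under Assumption i, every set $K_c$ has at most $2\nu+2\le2n$ connected components.*

*Proof* Suppose that (2.3) holds with $k=2\nu+3$, and take $G$ and $X$ from Lemma 3.1. The genus of $X$ is $3\nu$. The projection $\lambda:X\to\mathbb P^1$ has degree four, so it has $6\nu+6$ ramification points with multiplicity.

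Let $I=\mathbb{RP}^1\setminus[-\xi_\nu,-\xi_1]$. Order this arc from $-\xi_1$ upward through $0$ and $\infty$ to $-\xi_\nu$. The words "above" and "below" refer to this order.

*Step 1: the circles.* No real point of $X$ lies on a line $\lambda=-\xi_i$. The function $G(0,\cdot)$ changes sign in each of the $\nu-1$ intervals $(-\xi_{i+1},-\xi_i)$, so a circle of $X(\mathbb R)$ lies over each of them. A further circle $\Omega$, lying over $I$, passes through $w_\infty=(\infty,\infty)$.

For $1\le j\le2\nu+2$ define

$$Y_j=\{(t,\lambda):t_j\le t\le t_{j+1},\ \lambda\ge0,\ G(t,\lambda)\ge0\}.$$

This set is compact because $[t_j,t_{j+1}]\subset(-1,1)$. By Lemma 3.1(a), it contains points with $\lambda>0$ and misses the lines $t=t_j$ and $t=t_{j+1}$. Let $U_j$ be its projection to the $\lambda$-axis, and let $w_j$ be a highest point of $Y_j$. Then $w_j\in X$.

A quartic with positive leading coefficient has at most one local maximum, so the sets $U_j$ are pairwise disjoint. At most one of them contains $0$. If $0\notin U_j$, the circle $O_j$ through $w_j$ cannot leave the half-strip, and so lies in $Y_j$. We call these circles ovals.

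We have found at least $(\nu-1)+1+(2\nu+1)=3\nu+1$ circles. By the Harnack–Klein theorem there are no others, and $X\setminus X(\mathbb R)$ has two components $X^+$ and $X^-$. Thus there are exactly $2\nu+1$ ovals. The remaining index $j_0$ has $0\in U_{j_0}$, and $w=w_{j_0}$ lies on $\Omega$.

The circle $\Omega$ can leave the half-strip containing $w$ only through $\lambda=0$. Hence $U_{j_0}=[0,\lambda(w)]$, and the ovals project onto disjoint closed subintervals of $(\lambda(w),\infty)$.

*Step 2: the ramification points.* As $\lambda\to+\infty$, two roots of $G(\cdot,\lambda)$ tend to $\pm1$ and are real. The other two tend to $\infty$. They are nonreal, because $G(t,\lambda)\ge G(t,0)+\lambda(t^2-1)$ for real $t$ and $G(\cdot,0)$ is bounded below. Thus $w_\infty$ is a strict local minimum of $\lambda$ on $\Omega$. The lower point $w$ is a strict local maximum.

Each of the two arcs of $\Omega$ joining these points therefore has an interior maximum above $w_\infty$ and an interior minimum below $w$. This gives six ramification points on $\Omega$. The top and bottom points of the other $3\nu$ circles give $6\nu$ more. These are all the ramification points, and all are simple.

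In particular, $\Omega$ has exactly two points over each $\lambda\in(\lambda(w),\infty)$. Remove the projections of the ovals from this interval. Over each remaining open interval, $G(\cdot,\lambda)$ has exactly one root with $\operatorname{Im}t>0$. At each end of the interval, this root converges to the ramification point there. We obtain paths in $X\setminus X(\mathbb R)$ joining $w$ to the bottom of the first oval, the top of each oval to the bottom of the next, and the top of the last oval to $w_\infty$.

*Step 3: the orientations.* Orient $X(\mathbb R)$ as the boundary of $X^+$. At a real ramification point, $t$ (or $-1/t$) is a holomorphic coordinate on $X$. Give the point the sign $\varepsilon=+1$ if this coordinate increases along the orientation, and $\varepsilon=-1$ otherwise. Then $\varepsilon=+1$ exactly when the nearby points with $\operatorname{Im}t>0$ belong to $X^+$.

The two ends of each path in Step 2 therefore have the same sign. The top and bottom of an oval have opposite signs. Since the number of ovals is odd,

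$$\varepsilon(w_\infty)=-\varepsilon(w). \tag{3.2}$$

Now consider $\widetilde G=G/\big((1+t^2)^2(\lambda+\xi_1)\big)$. It extends smoothly to the orientable annulus $\mathbb{RP}^1\times I$, with zero as a regular value. Hence $\{\widetilde G>0\}$ stays on one side of the oriented circle $\Omega$. Near $w$ this set lies below $\Omega$, because $w$ is a highest point of $Y_{j_0}$. Near $w_\infty$ it also lies below $\Omega$, because $\ell(\lambda)>0$ for $\lambda\geq 0$. Thus $\varepsilon(w_\infty)=\varepsilon(w)$, contradicting (3.2). □

Local minimizers with different values need not be separated by a single level, so they require their own count.

**Theorem 3.3** *Under Assumption i, problem (1.2) has at most $3n$ local minimizers, and all are strict. At most $2n$ of them are global.*

*Proof* By Lemma 2.1(b), a critical point $t\in(-1,1)$ of $v$ is of one of two kinds. Either $\lambda(t)=0$ and $(q_0^2)'(t)=0$, or $\lambda(t)>0$ and $L_t=L_\lambda=0$ at $(t,\lambda(t))$. Since $q_0$ is not constant, there are at most three of the first kind.

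Let $R(\lambda)$ be the Sylvester resultant in $t$ of $L_t$ and $L_\lambda$, with formal degrees three and four. Let $\ell(\lambda)$ now be the coefficient of $t^4$ in $L$, and let $\theta_1,\theta_2,\theta_3$ be the roots of $L_t$. Then

$$R=(4\ell)^4\prod_{j=1}^3L_\lambda(\theta_j,\lambda),\qquad L_\lambda=t^2-1+\sum_i\frac{\sigma_i^2q_i(t)^2}{(\lambda+\sigma_i^2)^2}. \tag{3.3}$$

As $\lambda\to\infty$, we have $\ell\to\|a\|^2$. One root tends to zero, and the other two satisfy $\theta_j^2\sim-\lambda/(2\|a\|^2)$. Hence $R\sim C\lambda^2$ with $C\ne0$. So the rational function $R$ is not identically zero, and $v$ has finitely many critical points. Its local minimizers are therefore finite in number and strict. The bound on global minimizers now follows from Theorem 3.2.

Strict local minimizers persist under small perturbations. We may thus assume that the $\sigma_i$ are distinct, that each $q_i$ has degree two and simple roots, and that $q_1(\pm1)\ne0$. By the last condition, $d=\pm s$ violates the first-order optimality condition. All local minimizers of $v$ then lie in $(-1,1)$.

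The only finite poles of $R$ are among the points $-\sigma_i^2$. As $\epsilon=\lambda+\sigma_i^2\to0$,

$$\epsilon L_t=-2\sigma_i^2q_iq_i'+O(\epsilon),$$

and the limiting cubic has simple roots. At two roots of $L_t$ we therefore have $q_i=O(\epsilon)$, so $L_\lambda=O(1)$. At the third, $L_\lambda=O(\epsilon^{-2})$. Since $\ell=O(\epsilon^{-1})$, each pole of $R$ has order at most six. Thus $R$ has at most $6(n-1)+2$ zeros, counted with multiplicity.

If $L_t$ and $L_\lambda$ have $j$ distinct common roots at some $\lambda>0$, the Sylvester matrix has corank at least $j$, and $R$ vanishes there to order at least $j$. So $v$ has at most $(6n-4)+3$ critical points. Finally, $k$ local minimizers and the maxima between them give $2k-1$ critical points. Hence $k\le3n$. □

## 4 Examples with many components

### 4.1 Two lemmas

Both constructions use the even and odd parts of a polynomial with negative roots, as in Newman's approximation of $|x|$ [7]. Given $\mu_1,\dots,\mu_N>0$ with $N\ge3$, define $P$ and $\Pi$ by

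$$\Phi(\mu)=\prod_{j=1}^N(\mu+\mu_j)=P(\mu^2)+\mu\Pi(\mu^2). \tag{4.1}$$

The first lemma is a standard case of the Hermite–Biehler theorem.

**Lemma 4.1** *The polynomial $\Pi$ has degree $\lfloor(N-1)/2\rfloor$. Its zeros $-\xi_1>-\xi_2>\cdots$ are negative and simple, and $P(-\xi_j)\Pi'(-\xi_j)<0$.*

*Proof* As $y$ runs over $(0,\infty)$, the argument of $\Phi(iy)=P(-y^2)+iy\Pi(-y^2)$ increases from $0$ to $N\pi/2$. It passes through $j\pi$ for $1\le j<N/2$, which accounts for all the zeros of $\Pi$. At the $j$th zero, $P$ has sign $(-1)^j$ and $\Pi'$ has sign $(-1)^{j-1}$. □

The second lemma turns a local configuration into an instance of (1.2). It concerns functions

$$G(t,\lambda)=A_0(t)+\lambda A_1(t)-\sum_{i=1}^{n-2}\frac{r_i(t)^2}{\lambda+\xi_i}, \tag{4.2}$$

where $\xi_i>0$, the real polynomials $A_0,A_1$ have degree at most four, and the real polynomials $r_i$ have degree at most two.

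**Lemma 4.2** *There is a constant $\delta>0$ with the following property. Let $G$ have the form (4.2), and let $J=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. Suppose that:*

(a) *for $\lambda\in J$, the coefficients of $G(\cdot,\lambda)$ are within $\delta$ of those of $t^4-t^2$;*

(b) *$G(\cdot,\lambda_-)$ has four real roots;*

(c) *the set $Z=\{t:G(t,\lambda)\le0\text{ for all }\lambda\in J\}$ has at least $k\ge1$ isolated points in $(-\frac12,\frac12)$.*

*Then some instance of (1.2) in $\mathbb R^n$ satisfying Assumption i has a sublevel set with at least $k+2$ components.*

*Proof* A real Möbius substitution in $t$, followed by multiplication by the fourth power of its denominator, preserves the form (4.2). Use one to move the outer roots of $G(\cdot,\lambda_-)$ to $\pm1$. Use a second, a translation in $\operatorname{artanh}t$, to make the inner roots opposite. Both tend to the identity as $\delta\to0$.

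For small $\delta$, the $k$ isolated points now lie in $(-\frac23,\frac23)$, and $\pm\frac34\in Z$. The quartic $G(\cdot,\lambda_-)$ is even, so

$$G(t,\lambda_-)=q_0(t)^2-c$$

for a quadratic $q_0$ and a constant $c$. Since $t^4-t^2=(t^2-1)^2+t^2-1$, we can also write

$$G(t,\lambda_+)=u(t)^2+(t-t_*)^2-\Delta^2$$

with a quadratic $u$ and $\Delta>0$. Indeed, the coefficients of $t^4,t^3,t^2$ determine $u$ near $t^2-1$, and the other two determine $t_*$ near $0$ and $\Delta^2$ near $1$.

For $1\le i\le n-2$ put

$$\sigma_i^2=\frac{\lambda_-+\xi_i}{\lambda_++\xi_i},\qquad q_i=\frac{(\lambda_+-\lambda_-)\,r_i}{(\lambda_++\xi_i)\sqrt{\lambda_-+\xi_i}}.$$

With $\lambda_\theta=(\lambda_-+\theta\lambda_+)/(1+\theta)$, a direct calculation gives

$$(1+\theta)G(t,\lambda_\theta)=G(t,\lambda_-)+\theta G(t,\lambda_+)+\sum_{i=1}^{n-2}\frac{\theta q_i(t)^2}{\theta+\sigma_i^2}.$$

Set $\sigma_{n-1}=M$ and $q_{n-1}=Mu$, and consider (2.1) with the ball centered at $t=t_*$. Up to a translation of $t$, this is an instance of (2.1). Its dual function satisfies

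$$L(t,\theta)-c=(1+\theta)G(t,\lambda_\theta)-\frac{\theta^2u(t)^2}{\theta+M^2}.$$

By Lemma 2.1(b), $v\le c$ on $Z$. For each fixed $t\notin Z$, we have $v(t)>c$ once $M$ is large. The $k$ isolated points and the points $\pm\frac34$ are separated from one another by $k+1$ points outside $Z$. For large $M$, the set $\{v\le c\}$ thus has at least $k+2$ components. By Lemma 2.1(c), we may finally perturb $q_0$ so that $B$ is nonsingular. □

### 4.2 General matrices

We obtain $G$ from two quadratics in $t$ that share a root at many prescribed values of $\lambda$. The way they are found is modeled on Gauss's representation of binary quadratic forms by ternary ones.

**Theorem 4.3** *For every $n\ge2$ there is an instance of (1.2), satisfying Assumption i and $a=\frac32s$, with a sublevel set that has $2n$ components if $n$ is odd, and at least $2n-1$ if $n$ is even. The instance has at least as many local minimizers.*

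*Proof* Let $k=2n-2$ for odd $n$, and $k=2n-3$ for even $n$. Each of the finitely many components contains a local minimizer. By Theorem 3.2 and the remarks after (2.1), it suffices to verify the hypotheses of Lemma 4.2.

For $n=2$ take $G=t(t+1-\lambda)(t^2-1)$ and a short interval $J$ centered at $1$. Then $G(0,\cdot)=0$ and $G(t,1+2t)=t^2(1-t^2)$, so $0$ is isolated in $Z$. From now on let $n\ge3$.

*Step 1: a quadratic space.* In (4.1) take $N=2n-2$, with $\mu_1,\dots,\mu_k$ near $1$. If $n$ is even, take $\mu_N=2$. We call $\mu_1=\dots=\mu_k=1$ the base choice. The polynomial $P$ is monic of degree $n-1$, and $\Pi$ has degree $n-2$. For $\lambda\ge0$ write

$$\mu=\sqrt\lambda,\qquad \lambda_j=\mu_j^2,\qquad \omega=\Phi(-\mu)=P-\mu\Pi.$$

Consider triples $e=(\alpha,\beta,\zeta)$ of real polynomials in $\lambda$ with

$$\deg\alpha\le\lfloor n/2\rfloor,\qquad \deg\beta\le\lfloor(n-1)/2\rfloor,\qquad \deg\zeta\le n-1. \tag{4.3}$$

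Put $h=\sqrt\Pi\,(\alpha-\mu\beta)$. Let $V$ be the space of triples for which $\zeta-h$ vanishes at $\lambda_1,\dots,\lambda_k$, with multiplicities, and, if $n$ is even, $\zeta+h$ vanishes at $\lambda=4$. These are $2n-2$ linear conditions on $2n+1$ coefficients, so $\dim V\ge3$. Written with divided differences, the conditions depend continuously on the $\mu_j$.

For $e\in V$, the polynomial

$$\zeta^2-\Pi\alpha^2-\lambda\Pi\beta^2+2P\alpha\beta=\zeta^2-h^2+2\omega\alpha\beta \tag{4.4}$$

has degree at most $N$ and vanishes at $\lambda_1,\dots,\lambda_N$, with multiplicities. It therefore equals

$$Q(e)\prod_{j=1}^N(\lambda-\lambda_j)=Q(e)\,\Phi(\mu)\,\omega \tag{4.5}$$

for a quadratic form $Q$ on $V$. Let $\alpha_*,\beta_*,\zeta_*$ be the coefficients in the highest degrees allowed by (4.3), and let $\pi_*$ be the leading coefficient of $\Pi$. Comparing coefficients of $\lambda^N$ gives

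$$Q(e)=\zeta_*^2+2\alpha_*\beta_*-\begin{cases}\pi_*\beta_*^2,&n\text{ odd},\\ \pi_*\alpha_*^2,&n\text{ even}.\end{cases} \tag{4.6}$$

We also note that

$$Q(e)=0\ \text{ and }\ \alpha\beta\equiv0\quad\Longrightarrow\quad e=0. \tag{4.7}$$

Indeed, $\zeta^2$ then equals $\Pi\alpha^2$ or $\lambda\Pi\beta^2$, and $\Pi$ has a simple negative zero.

*Step 2: nondegeneracy.* We claim that, for the base choice, $e\mapsto(\alpha_*,\beta_*,\zeta_*)$ is injective on $V$. Suppose that $e\ne0$ lies in the kernel. Then $Q(e)=0$, and $\alpha\beta$ is a nonzero polynomial of degree at most $n-3$. By (4.4) and Lemma 4.1,

$$\frac{\alpha\beta}{\Pi}=\sum_{i=1}^{n-2}\frac{c_i}{\lambda+\xi_i},\qquad c_i=-\frac{\zeta(-\xi_i)^2}{2P(-\xi_i)\Pi'(-\xi_i)}\ge0.$$

Hence $\alpha\beta$ is positive on $[0,\infty)$ and has degree exactly $n-3$. The degrees of $\alpha$ and $\beta$ are then each one less than their bounds in (4.3), and we may take both polynomials positive on $[0,\infty)$. So $h(0)>0$. For large $\lambda$, $h$ is negative if $n$ is odd and positive if $n$ is even.

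By (4.4),

$$(h-\zeta)(h+\zeta)=2\omega\alpha\beta.$$

The right side is positive at $0$ and for large $\lambda$, so $h+\zeta$ has the sign of $h$ there. The zero of the right side at $\lambda=1$ has order $k$, and $h-\zeta$ accounts for all of it. If $n$ is odd, $h+\zeta$ thus has no zero on $[0,\infty)$, although its signs at the two ends differ. If $n$ is even, its only zero is a simple one at $\lambda=4$, although its signs at the two ends agree. Both cases are impossible, which proves the claim.

It follows that $e\mapsto(\alpha_*,\beta_*,\zeta_*)$ is an isomorphism $V\to\mathbb R^3$ for the base choice and all nearby choices, with an inverse that depends continuously on the $\mu_j$. By (4.6), $Q$ has signature $(2,1)$.

*Step 3: the function $G$.* Parametrize the real conic $Q=0$ by $e(t)=e^{(0)}+te^{(1)}+t^2e^{(2)}$, $t\in\mathbb{RP}^1$, where the $e^{(i)}$ form a basis of $V$ depending continuously on the $\mu_j$. The entries $\alpha,\beta,\zeta$ of $e(t)$ are now quadratic in $t$. Define

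$$G(t,\lambda)=-\frac{\alpha(t,\lambda)\,\beta(t,\lambda)}{\Pi(\lambda)}.$$

The numerator has degree at most $n-1$ in $\lambda$. By (4.4), the residue at $-\xi_i$ is $\zeta(t,-\xi_i)^2/\big(2P(-\xi_i)\Pi'(-\xi_i)\big)$. By Lemma 4.1 this is the negative of a square, so $G$ has the form (4.2).

For $e\in V$, the function $\eta=(\zeta-h)/\omega$ is analytic near $\lambda=1$. Dividing (4.4) and (4.5) by $\omega$ gives

$$2\alpha\beta+2\sqrt\Pi\,\eta(\alpha-\mu\beta)+\omega\eta^2=\Phi(\mu)\,Q(e). \tag{4.8}$$

Fix $\lambda$ near $1$. Since $Q$ is nondegenerate, (4.8) shows that $e\mapsto(\alpha,\beta,\eta)(\lambda)$ is an isomorphism onto $\mathbb R^3$. Thus $t\mapsto(\alpha:\beta:\eta)$ parametrizes the conic on which the left side of (4.8) vanishes. On this conic,

$$\alpha=0\ \text{ at }\ (0:1:0),\ (0:\omega:2\mu\sqrt\Pi),\qquad \beta=0\ \text{ at }\ (1:0:0),\ (-\omega:0:2\sqrt\Pi).$$

So $\alpha(\cdot,\lambda)$ and $\beta(\cdot,\lambda)$ each have two simple real projective roots. They share a root exactly when $\omega=0$, and then they share only one. The tangent to the conic at that point is $\alpha=\mu\beta$, so

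$$\alpha_t\beta_t>0\quad\text{at a common root}. \tag{4.9}$$

For the base choice, $G(\cdot,1)$ thus has one double root, near which it is nonpositive, and two simple real roots. After a fixed real Möbius substitution and a scaling of $e$, we have $G(t,1)=t^4-t^2$.

*Step 4: the isolated points.* Now choose

$$\lambda_-<\lambda_1<\dots<\lambda_k<\lambda_+,$$

all close to $1$. By continuity, hypothesis (a) of Lemma 4.2 holds. Hypothesis (b) follows from Step 3. For $\lambda\in J$, the quadratics $\alpha$ and $\beta$ have simple roots $\tau_\alpha(\lambda)$ and $\tau_\beta(\lambda)$ near $0$, and $G$ is positive strictly between them. They coincide exactly at $\lambda=\lambda_j$, $1\le j\le k$. Call the common value $T_j$.

The function $G(T_j,\cdot)$ and its derivative vanish at $\lambda_j$. By (4.7) it is not identically zero, so it is not affine. By (4.2) it then has negative second derivative on $(0,\infty)$. Hence $G(T_j,\lambda)<0$ for all positive $\lambda\ne\lambda_j$. The points $T_j$ are therefore distinct and belong to $Z$.

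At $(T_j,\lambda_j)$, the inequality $G_{\lambda\lambda}<0$ gives $\alpha_\lambda\beta_\lambda>0$. Together with (4.9), this gives $\tau_\alpha'\tau_\beta'>0$. So the midpoint $\tau=(\tau_\alpha+\tau_\beta)/2$ has $\tau'(\lambda_j)\ne0$. Every $t\ne T_j$ close to $T_j$ equals $\tau(\lambda)$ for some $\lambda\ne\lambda_j$ close to $\lambda_j$, and then $G(t,\lambda)>0$. Thus $T_1,\dots,T_k$ are isolated in $Z$, and Lemma 4.2 applies. □

**Remark** For $n=3$, the base function of Step 3 can be taken as

$$G=\frac{\big[(1+\lambda)(2-3t)^2-2\lambda(2-t)^2\big]\big[(1+\lambda)(2+3t)^2-2(2+t)^2\big]}{128(1+\lambda)}.$$

Its residue at $\lambda=-1$ is $-(4-t^2)^2/32$. The zero curves of the two factors meet with multiplicity four at $(0,1)$. Splitting this contact gives four components, and the points $\pm\frac34$ give the other two.

### 4.3 Positive definite and L-BFGS matrices

The matrix in Theorem 4.3 need not be symmetric. We next show that linear growth persists when the matrix and the tensor both have the structure used in the algorithm of [12].

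**Theorem 4.4** *For every $n\ge2$ there is an instance of (1.2), with $a=\frac32s\neq0$ and $B$ symmetric positive definite, that has a sublevel set with at least $n-1$ components.*

*Proof* The case $n=2$ is trivial, so let $n\ge3$. In (4.1) take $N=2n-3$ and $\mu_j=j$. Both $P$ and $\Pi$ have degree $n-2$, and Lemma 4.1 gives

$$\frac P\Pi=c_0-\sum_{i=1}^{n-2}\frac{c_i}{\lambda+\xi_i},\qquad c_0,\dots,c_{n-2}>0.$$

The function $G_0(\tau,\lambda)=3\lambda\tau-\tau^3-2\lambda P/\Pi$ is therefore strictly concave in $\lambda\ge0$. Along $\lambda=\tau^2$, its partial derivative in $\tau$ vanishes, and its value is

$$\psi(\tau)=\frac{2\tau^2}{\Pi(\tau^2)}\prod_{j=1}^{2n-3}(\tau-j).$$

For $0\le j\le n-2$, let $\tau_j$ minimize $\psi$ on $[2j,2j+1]$. Then $\psi(\tau_j)<0$ and $\psi'(\tau_j)=0$, so $\lambda=\tau_j^2$ maximizes $G_0(\tau_j,\cdot)$. By strict concavity, there is $\delta_0>0$ with

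$$G_0(\tau_j,\lambda)\le-\delta_0(1+\lambda)\qquad(\lambda\ge0,\ 0\le j\le n-2). \tag{4.10}$$

At the intermediate points $2j-\frac12$, $1\le j\le n-2$, the function $\psi$ is positive.

For $T>0$ put $t=-T-\tau$ and

$$A(t)=\tau^4-\tfrac23T\tau^3,\qquad S_i=\sqrt{\tfrac43Tc_i}\quad(i\geq1),\qquad \Delta^2=T^2+\tfrac43Tc_0.$$

Consider $f_0=A(t)+\sum_{i=1}^{n-2}(S_i+\sqrt{\xi_i}\,z_i)^2$ on the ball $t^2+y^2+\|z\|^2\le\Delta^2$ in $\mathbb R^n$. As in Lemma 2.1(b), its minimum for fixed $t$ is

$$\sup_{\lambda\ge0}\Big[\tfrac23T\,G_0(\tau,\lambda)+\tau^4+\lambda\tau^2\Big].$$

Fix a large $T$. By (4.10), this minimum is negative at the $n-1$ points $\tau_j$. It is positive at the $n-2$ intermediate points.

The quartic $A$ is monic in $t$, with cubic coefficient $14T/3$. Hence

$$A(t)=(S_0+bt+t^2)^2+\kappa t^2+\kappa_0$$

with $b=7T/3>0$ and suitable real $S_0,\kappa,\kappa_0$. For $d=(t,y,z)$ and $\epsilon>0$, take

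$$s=(2/3)^{1/3}(1,\epsilon,0,\dots,0)^T,\qquad S=\big(S_0,\tfrac{\kappa}{2\epsilon},S_1,\dots,S_{n-2}\big)^T,$$

$$B=\operatorname{diag}\big(b,\epsilon^2,\sqrt{\xi_1},\dots,\sqrt{\xi_{n-2}}\big).$$

With $a=\frac32s$, the first two residuals are

$$S_0+bt+(t+\epsilon y)^2,\qquad \frac{\kappa}{2\epsilon}+\epsilon^2y+\epsilon(t+\epsilon y)^2.$$

So $f-\kappa^2/(4\epsilon^2)+\kappa_0\to f_0$ uniformly on the ball as $\epsilon\to0$. For small $\epsilon$, this function is negative at $n-1$ feasible points, and positive on $n-2$ hyperplane sections that separate them. □

We say that $(B,s)$ has *memory $m$* if $B^{-1}$ is obtained from a positive multiple of $I$ by at most $m$ updates

$$H_j=V_j^TH_{j-1}V_j+\frac{s_js_j^T}{s_j^Ty_j},\qquad V_j=I-\frac{y_js_j^T}{s_j^Ty_j},\qquad s_j^Ty_j>0, \tag{4.11}$$

the last of which has $s_j=s$. In [12] the first trial radius is $\|S\|^\gamma$.

**Theorem 4.5** *Let $n\ge2$, $m\ge1$ and $a=\frac32s$.*

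(a) *If $(B,s)$ has memory $m$, then every $K_c$ has at most $\min\{2n,4m+2\}$ components, and (1.2) has at most $\min\{3n,6m+3\}$ local minimizers.*

(b) *For every $\gamma\in(0,1)$ there is an instance with memory $m$, $H_0=I$ and $\Delta=\|S\|^\gamma$ in which some $K_c$ has at least $\min\{n,2m\}-1$ components.*

*Proof* (a) Choose a subspace $W$ of dimension $\min\{n,2m+1\}$ containing $S$ and all the $s_j,y_j$. The symmetric matrix $B$ is scalar on $W^\perp$ and preserves $W$. Thus $f(d+d')=f(d)+\|Bd'\|^2$ for $d\in W$ and $d'\in W^\perp$. The problem restricted to $W$ has the same function $v$, and Theorems 3.2 and 3.3 apply to it.

(b) Take the instance of Theorem 4.4 in dimension $r=\min\{n,2m\}$, with $S\ne0$. For $\rho_1,\rho_2>0$, the scaling

$$(S,B,s,\Delta)\mapsto\big(\rho_1S,\ (\rho_1/\rho_2)B,\ (\rho_1/\rho_2^2)^{1/3}s,\ \rho_2\Delta\big)$$

replaces $f(d)$ by $\rho_1^2f(d/\rho_2)$. Choose $\rho_1/\rho_2$ so that $1$ is a median of the eigenvalues of the quadratic form $H=B^{-1}$ restricted to $s^\perp$. Since $\gamma\ne1$, the remaining freedom gives $\Delta=\|S\|^\gamma$.

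Pair the eigenvectors of this restricted form, smallest eigenvalue with largest, and so on inward. Each pair spans a plane containing a nonzero null vector of $H-I$. An unpaired middle eigenvector is itself null. These vectors span a subspace $E_0\subset s^\perp$ of dimension $\lfloor r/2\rfloor$ on which the forms $H$ and $I$ agree.

Put $l=\lceil r/2\rceil\le m$. Choose a basis $s_1,\dots,s_l$ of $E_0^\perp$ with $s_l=s$, and let $E_j=\{s_{j+1},\dots,s_l\}^\perp$. Choose a nonzero $y_j\in E_j$ that is $H$-orthogonal to $E_{j-1}=E_j\cap s_j^\perp$. Scale it so that $y_j^THy_j=s_j^Ty_j>0$.

The update (4.11) leaves the quadratic form on $s_j^\perp$ unchanged and gives $H_jy_j=s_j$. So if $H_{j-1}$ agrees with $H$ as a form on $E_{j-1}$, then $H_j$ agrees with $H$ on $E_j=E_{j-1}\oplus\mathbb Ry_j$. Starting from $H_0=I$, we obtain $H_l=H$.

Finally, extend all vectors by zeros and $B$ by an identity block to reach dimension $n$. This does not change $v$. □

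## 5 Conclusions

For the rank-one tensor TR subproblem with $n\ge2$ and a nonsingular matrix, we have shown the following.

(1) The largest number of components of a sublevel set is $2n$ for odd $n$, and is $2n-1$ or $2n$ for even $n$.

(2) The largest number of local minimizers is at least this number and at most $3n$.

(3) For the symmetric tensor with an L-BFGS matrix of memory $m$, both maxima have order $\min\{n,m\}$.

We have not determined the exact component count for even $n$, the exact number of local minimizers, or the sharp constant for positive definite matrices. The examples use ill-conditioned matrices, and we do not claim that they arise along a run of the algorithm in [12]. It remains open whether a bound on the condition number of $B$ gives a count independent of both $n$ and $m$.
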